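# Marginal Determinism for Every Query Set: A Characterization over Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth and decomposable probabilistic circuit answers marginal MAP and marginal entropy queries on a set of variables if it is marginal deterministic for that set. We determine which distributions over $n$ binary variables have small circuits of this kind for *every* query set. Three costs, each maximized over query sets, agree up to a factor $O(n^2)$. They are the size of marginal deterministic circuits, the size of max-product circuits for marginals under soft evidence, and the time needed to compute marginal entropies under soft evidence exactly with real arithmetic, exponentials, logarithms and branching. For distributions with full support, a single VC-type dimension governs these costs up to a quasi-polynomial. If such a distribution has polynomial costs, then it also has a deterministic circuit of quasi-polynomial size on one linear vtree. No complexity assumption is used.

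## 1. Introduction

The appeal of a tractable probabilistic model is that it can be learned once and then asked questions that were not known at training time. For marginal probabilities, probabilistic circuits (PCs) deliver this in full: one smooth and decomposable circuit serves every set of variables. For marginal MAP, marginal entropy and mutual information they do not. The structural property behind those queries, *marginal determinism*, must be imposed for a query set chosen in advance.

Choi et al. (2020, Section 8.4) explain why. A circuit with full support that is marginal deterministic for all query sets at once is fully factorized. This limits what one circuit can do, but it leaves open which *distributions* are tractable for every query set. The same authors raise a broader question: under which conditions must a tractable model be representable as a PC at all?

Later work has enforced marginal determinism during search (Choi et al., 2022) and for selected families of query sets (Wang and Kwiatkowska, 2023). It has also supplied sufficient conditions and worst-case hardness results for composite queries (Vergari et al., 2021; Wang et al., 2024). On the broader question, tractable marginals do not force a small PC (Martens and Medabalimi, 2014). An efficient real-arithmetic algorithm for marginals under soft evidence forces a small arithmetic circuit (Broadrick et al., 2025), but that circuit need not be monotone or decomposable.

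We show that, over binary variables, the two questions have a common answer. First, we identify one quantity that determines the cost of marginal determinism for the worst query set, up to a factor $O(n^2)$. It also determines the cost of exact marginal entropies under soft evidence, for real programs that may subtract, divide, branch and use $\exp$ and $\log$. Every distribution that is tractable in this sense is therefore a small PC (Theorem 7). For a single query set, we prove that a PC can be made marginal deterministic at polynomial cost exactly when its marginal has small deterministic circuits under all soft evidence (Theorem 11).

Second, for distributions with full support, we show that the only obstruction, up to a quasi-polynomial, is a *star*: a set of variables whose states are all told apart by the posterior of one other variable (Theorem 13).

Third, still under full support, we trace this tractability to context-specific independence and a weak form of exchangeability (Theorem 16). As a result, polynomial cost for all query sets forces structured decomposability at quasi-polynomial size (Theorem 18).

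Lastly, we show that a randomized algorithm builds the circuit for any requested query set from a single model. Kullback–Leibler divergences between such full-support distributions need no shared vtree.

Our lower bounds concern exact computation. They do not cover numerical approximation, or marginal MAP algorithms that do not yield a max-product circuit for the marginal.

Section 2 defines the costs and Section 3 characterizes them. Section 4 describes the tractable distributions, and Section 5 gives the algorithms.

## 2. Probabilistic Inference: Evidence, Circuits, and Costs

### 2.1 Distributions and Evidence

Throughout, $p$ is a distribution over a set $\mathbf X$ of $n$ binary variables. It has *full support* if every state has positive probability. A *context* is a partial state $c$ with $p(c)>0$. We write $\mathrm{var}(c)$ for the variables it assigns, $|c|$ for their number, and $p|c$ for the conditional distribution of the remaining variables.

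**Definition 1 (Soft evidence)** Soft evidence is a vector $\lambda=(\lambda_{X,b})_{X\in\mathbf X,\,b\in\{0,1\}}$ of positive reals. For a partial state $q$, let $\lambda^q$ be the product of the entries selected by $q$. Put

$$P(\lambda)=\sum_x p(x)\lambda^x,\qquad P_q(\lambda)=\sum_{x\supseteq q}p(x)\lambda^x,\qquad p_\lambda(q)=\frac{P_q(\lambda)}{P(\lambda)}.$$

The polynomial $P$ is the *network polynomial* of $p$ (Darwiche, 2003). We write $P^f$ for the network polynomial of another distribution $f$.

### 2.2 Circuits and Costs

A PC is a directed acyclic graph of non-negative univariate input units, product units, and sum units with non-negative weights. Its size is its number of units and edges. All PCs below are *smooth* (the inputs of a sum have equal scopes) and *decomposable* (the inputs of a product have disjoint scopes).

**Definition 2 (Marginal determinism)** A PC is $\mathbf Q$*-deterministic* if, for every state $q$ of $\mathbf Q$, each sum unit whose scope meets $\mathbf Q$ has at most one input that is not identically zero given $q$. It is *deterministic* if this holds when $\mathbf Q$ is the set of all its variables.

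We compare PCs with two more liberal models of computation.

A *max-product circuit* has indicators and non-negative constants as inputs, and $\max$ and $\times$ as gates. No structural property is required.

A *real program* is a finite computation tree with arbitrary real constants, the operations $+,-,\times,\div,\exp,\log$, and branching on signs. All its operations must be defined on every admissible input. Its time is its largest number of steps.

**Definition 3 (Costs of a query set)** For $\mathbf Q\subseteq\mathbf X$:

- $\mathsf{DET}(p,\mathbf Q)$ is the least size of a $\mathbf Q$-deterministic PC for $p$.
- $\mathsf{MAX}(p,\mathbf Q)$ is the least $s$ such that, for every $\lambda$, some max-product circuit of size at most $s$ computes $q\mapsto p_\lambda(q)$ on the states of $\mathbf Q$.
- $\mathsf{ENT}(p,\mathbf Q)$ is the least time of a real program that maps $\lambda$ to the entropy $-\sum_q p_\lambda(q)\log p_\lambda(q)$ of $\mathbf Q$.

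Circuits and programs may depend arbitrarily on $p$ and $\mathbf Q$. The cost $\mathsf{MAX}$ covers marginal MAP methods that first absorb the evidence and the hidden variables into constants and then run max-product. Neither $\mathsf{MAX}$ nor $\mathsf{ENT}$ presupposes that $p$ has a small PC.

## 3. Tractable Circuits for All Query Sets

### 3.1 Prime Conditionals

Observing every second variable of a Markov chain can produce exponentially many different conditionals. All of them, however, are assembled from a few independent pieces. It is the pieces that we count.

**Definition 4 (Prime distribution)** A distribution over a non-empty set of variables is *prime* if it is not a product of two distributions over disjoint non-empty sets.

A network polynomial is homogeneous of degree one in each pair $(\lambda_{X,0},\lambda_{X,1})$. In any factorization, each pair therefore occurs in exactly one factor, and the distribution is the product of the corresponding marginals. So $f$ is prime exactly when $P^f$ is irreducible over $\mathbb C$. It follows that every distribution is a product of primes in a unique way. For $Z\notin\mathrm{var}(c)$, let $f_Z(c)$ be the prime of $p|c$ whose scope contains $Z$.

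**Proposition 5** *Let $c\subseteq c'$ be contexts.*

1. *A prime of $p|c$ whose scope avoids $\mathrm{var}(c')$ is a prime of $p|c'$.*
2. *$f_Z(c')$ is determined by $f_Z(c)$ and the values in $c'\setminus c$.*
3. *If $f$ is a prime with full support and $Y$ is in its scope, then $f|(Y{=}0)$ and $f|(Y{=}1)$ have no prime in common.*

**Proof** The primes of $p|c'$ arise by conditioning each prime of $p|c$ on the new values in its scope and factoring the result. This gives (1) and (2). In (3), a common prime would be a factor of $f$ whose scope omits $Y$. ■

**Definition 6 (Conditional diversity)** Let $\kappa_{\mathbf Q}(p)$ be the maximum, over $Z\notin\mathbf Q$, of the number of distinct primes $f_Z(q)$ as $q$ ranges over the contexts on $\mathbf Q$. Set $\kappa_{\mathbf X}(p)=1$. The *conditional diversity* of $p$ is $\kappa(p)=\max_{\mathbf Q}\kappa_{\mathbf Q}(p)$.

The contexts on any fixed set thus produce at most $n\kappa(p)$ primes in total. Conditioning and passing to a factor do not increase $\kappa$.

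**Example 1** In a Markov chain, $f_Z(q)$ depends only on the nearest observed value on each side of $Z$, so $\kappa\le4$. In an exchangeable distribution it depends only on the number of ones in $q$, so $\kappa\le n$.

Now let $p(x)\propto\prod_{i\le j}\theta_{ij}^{\,x_ix_{i+1}\cdots x_j}$ with arbitrary positive parameters. In general all pairs of variables interact. Yet $f_Z(q)$ depends only on the position of the nearest observed zero on each side of $Z$, so $\kappa\le n^2$.

**Theorem 7** *Let $p$ be any distribution over $n$ binary variables, and let $\mathsf{COST}$ be any of $\mathsf{DET}$, $\mathsf{MAX}$ and $\mathsf{ENT}$. Then*

$$\kappa(p)-1\ \le\ \max_{\mathbf Q}\mathsf{COST}(p,\mathbf Q)\ \le\ O\big(n^2\kappa(p)\big).$$

We prove the upper bound first and the lower bound afterwards.

### 3.2 Decision Circuits

**Proposition 8** *Fix an order of $\mathbf X$, and suppose that $\kappa_{\mathbf Q}(p)\le K$ for each of its prefixes $\mathbf Q$. Then $p$ has a PC of size $O(n^2K)$ that is $\mathbf Q$-deterministic for all these prefixes. All three costs of every prefix are $O(n^2K)$.*

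**Proof** Create a unit $g_f$ for every prime $f$ of every $p|c$, where $c$ ranges over the contexts on prefixes. If $X$ is the first variable in the scope of $f$, put

$$g_f=\sum_{b:\,f(X=b)>0}f(X{=}b)\,[\![X=b]\!]\prod_{h\text{ prime of }f|(X=b)}g_h .$$

The output is the product of the units for the primes of $p$.

By Proposition 5(1), we have $f=f_X(c)$ for some context $c$ on exactly the variables preceding $X$. So every $g_h$ above exists, and there are at most $nK$ sum units. Each contributes $O(n)$ edges. By induction on scopes, $g_f$ computes $f$, and the circuit is smooth and decomposable. If the scope of $f$ meets a prefix $\mathbf Q$, then $X\in\mathbf Q$. This gives $\mathbf Q$-determinism.

For $\mathsf{MAX}$, replace each $g_f$ whose scope avoids $\mathbf Q$ by the constant $P^f(\lambda)$. Multiply each remaining indicator by its entry of $\lambda$, replace the remaining sums by maxima, and normalize.

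For $\mathsf{ENT}$, one pass computes every $P^f(\lambda)$, and hence the branch probabilities $\alpha_b=f_\lambda(X{=}b)$. Let $H_f$ be the entropy of the variables of $\mathbf Q$ under $f_\lambda$. It is zero if $X\notin\mathbf Q$. Otherwise the chain rule gives $H_f=\sum_b\alpha_b(-\log\alpha_b+\sum_hH_h)$. ■

We call this PC the *decision circuit* of $p$ for the given order. Every set is a prefix of some order, so the upper bound of Theorem 7 follows.

### 3.3 Necessity of Small Diversity

**Proposition 9** *For every $\mathbf Q$, each of the three costs is at least $\kappa_{\mathbf Q}(p)-1$.*

**Proof** Let $K=\kappa_{\mathbf Q}(p)\ge2$. Choose $Z$ and contexts $q_1,\dots,q_K$ on $\mathbf Q$ whose primes $f_j=f_Z(q_j)$ are distinct.

*Marginal deterministic circuits.* Fix $q_j$ and descend from the output. Take all inputs of each product, and the only non-vanishing input of each sum. Stop at input units and at units whose scope avoids $\mathbf Q$. This writes $p|q_j$, up to a constant, as a product of units with disjoint scopes. So $f_j$ is the prime containing $Z$ of a single unit, and there are at least $K$ units.

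For the other two costs we use the factorization

$$P_q=p(q)\,\lambda^q\prod_{f\text{ prime of }p|q}P^f. \tag{1}$$

Only one irreducible factor in (1) involves $Z$. Hence

$$P^{f_j}\text{ divides }P_{q_j}\text{ exactly once, and divides no }P_{q_i}\text{ with }i\ne j. \tag{2}$$

*Max-product circuits.* Choose the entries of $\lambda$ algebraically independent over the field generated by the probabilities of $p$. A multiplicative relation among the numbers $P_{q_j}(\lambda)$ would then be an identity of rational functions, which (2) excludes.

Every non-zero value of a max-product circuit of size $s$ is a product of its positive constants. These constants and $P(\lambda)$ generate a multiplicative group of rank at most $s+1$. That group contains the $K$ independent numbers $P_{q_j}(\lambda)$, so $K\le s+1$.

*Real programs.* Let a program compute the entropy $H(\lambda)$ in time $s$. There is an open ball of inputs on which it follows one path and all intermediate values are analytic. Indeed, each tested function either vanishes on the current ball or has constant non-zero sign on a smaller ball.

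Let $E$ be the field generated over $\mathbb R(\lambda)$ by $\log P$ and by the results of the $\exp$ and $\log$ steps on this path. Its transcendence degree over $\mathbb R(\lambda)$ is at most $s+1$. It is closed under partial derivatives, by induction from $\partial e^u=e^u\partial u$ and $\partial\log u=\partial u/u$. It also contains

$$P\cdot(\log P-H)=\sum_qP_q\log P_q ,$$

where $q$ ranges over the contexts on $\mathbf Q$.

Differentiate this sum once with respect to each entry of $\lambda$ selected by a given $q$. Every other term vanishes, and the result is $(P_q/\lambda^q)(\log P_q+|\mathbf Q|)$. Thus every $\log P_{q_j}$ lies in $E$.

It remains to show that these $K$ logarithms are algebraically independent over $\mathbb R(\lambda)$. Suppose that $\Phi(\lambda,\log P_{q_1},\dots,\log P_{q_K})=0$ for a polynomial $\Phi$. This identity continues analytically along every path in $\mathbb C^{2n}$ that avoids the zeros of $\prod_jP_{q_j}$.

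Take a loop that winds once around the hypersurface $P^{f_j}=0$, near a smooth point lying on no other component of that zero set. By (2), it adds $2\pi i$ to the $j$-th logarithm and leaves the others unchanged. So for each $\lambda$ in the ball, $\Phi(\lambda,\cdot)$ vanishes on a translate of $(2\pi i\mathbb Z)^K$. This forces $\Phi=0$, and therefore $K\le s+1$. ■

This completes the proof of Theorem 7. Propositions 8 and 9 also show that the query sets along one order already force a PC.

**Corollary 10** *If $\mathsf{ENT}(p,\mathbf Q)\le s$ for every prefix $\mathbf Q$ of one order, then $p$ has a deterministic PC of size $O(n^2(s+1))$.*

The joint entropy alone would not suffice. For the uniform distribution over the spanning trees of a complete graph, the matrix-tree theorem gives all marginals and the joint entropy under soft evidence. Its PCs nevertheless have super-polynomial size (Martens and Medabalimi, 2014).

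### 3.4 A Single Query Set

A $\mathbf Q$-deterministic PC yields, for every $\lambda$, a deterministic PC of linear size for the marginal on $\mathbf Q$. One might hope to do much better by compiling each of these marginals separately. The next result shows that the gain is at most polynomial.

**Theorem 11** *Let $p$ have a PC $\mathcal C$, and let $\mathbf Q\neq\emptyset$. Suppose that for every $\lambda$ the marginal of $p_\lambda$ on $\mathbf Q$ has a deterministic PC of size at most $s$. Then $\mathsf{DET}(p,\mathbf Q)=O(ns|\mathcal C|)$.*

**Proof** Let $\mathcal F$ be the set of primes of the conditionals $p|q$. Replacing sums by maxima turns a deterministic PC into a max-product circuit, so Proposition 9 gives $|\mathcal F|=O(ns)$. Each $f\in\mathcal F$ has a PC of size $O(|\mathcal C|)$, obtained from $\mathcal C$ by conditioning and marginalization.

Let $\lambda$ equal one on $\mathbf Q$, and let its other entries be algebraically independent as above. Take a deterministic PC $\mathcal D$ of size $O(s)$ for $q\mapsto P_q(\lambda)$, with indicator inputs and positive weights $\theta_e$. An *induced tree* keeps one input of each visited sum and all inputs of each visited product. The induced trees of $\mathcal D$ correspond bijectively to the contexts $q$ on $\mathbf Q$. The weights on the tree of $q$ multiply to $P_q(\lambda)$.

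By unique factorization, the numbers $\log P^f(\lambda)$ are linearly independent over the rationals, modulo the span of the numbers $\log p(q)$. So for each $f$ there is a $\mathbb Q$-linear map $v_f:\mathbb R\to\mathbb Q$ that sends $\log P^f(\lambda)$ to one and all these other numbers to zero.

Write $v_f(e)=v_f(\log\theta_e)$. By (1), the total of $v_f$ over the tree of $q$ is one if $f$ is a prime of $p|q$, and zero otherwise. Replace each weight by $\theta_e\prod_fP^f(\lambda)^{-v_f(e)}$. The weights on the tree of $q$ now multiply to $p(q)$.

Let $\mu_f(g)$ be the least total of $v_f$ over the induced trees rooted at a unit $g$. For an edge $e$ joining a sum $g$ to its input $h$, put

$$\varepsilon_f(e)=v_f(e)+\mu_f(h)-\mu_f(g)\ge0 .$$

This is the difference between the totals of two induced trees that agree outside $g$, so it is zero or one. By telescoping, the total of any induced tree is $\mu_f(\text{output})+\sum_e\varepsilon_f(e)$.

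Multiply the PC for $f$ onto each edge with $\varepsilon_f(e)=1$, and onto the output if $\mu_f(\text{output})=1$. Use one shared copy of that PC. The tree of $q$ now carries each prime of $p|q$ exactly once and no other prime, so the new circuit computes $p$.

Every induced tree covers each variable exactly once, and subtrees at a unit can be exchanged freely. Hence the circuit is smooth and decomposable. Its sums that meet $\mathbf Q$ are those of $\mathcal D$, so it is $\mathbf Q$-deterministic. Each edge receives at most $n$ primes, which gives the size bound. ■

### 3.5 Decision Circuits and Beyond

Decision circuits are weighted relatives of AND/OR decision diagrams (Mateescu et al., 2008) and of ordered diagrams with conjunctive decomposition (Lai et al., 2017). The independence of logarithms in Proposition 9 is a case of a classical theorem of Ostrowski (1946). The potentials $\mu_f$ adapt weight pushing for automata (Mohri, 1997). The necessity theorems of Choi and Darwiche (2017) and Choi et al. (2020) concern one evaluation procedure on one circuit. The bounds above concern the distribution itself.

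## 4. Expressive Efficiency

We now describe the distributions of small diversity. **Throughout this section, $p$ has full support**, so every partial state is a context.

### 4.1 Stars

**Definition 12 (Star)** A set $\mathbf T$ is a *star* if, for some $Z\notin\mathbf T$, the $2^{|\mathbf T|}$ states $u$ of $\mathbf T$ give pairwise distinct primes $f_Z(u)$. Let $t(p)$ be the largest size of a star.

To interpret this, write $P^f=\lambda_{Z,0}A_0+\lambda_{Z,1}A_1$ for a prime $f$. Irreducibility makes $A_0$ and $A_1$ coprime, so the posterior odds of $Z$, as a function of $\lambda$, determine $f$. A star is thus a set whose states give pairwise different posteriors for one variable under some soft evidence.

**Theorem 13** *If $p$ has full support, then $2^{t(p)}\le\kappa(p)\le(n+1)^{t(p)}$.*

The proof rests on the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972). It states that any family of more than $\sum_{i\le t}\binom mi$ binary strings of length $m$ realizes all $2^{t+1}$ patterns on some $t+1$ coordinates.

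**Proposition 14** *Suppose that the states of each $\mathbf T\subseteq\mathbf A$ carry an equivalence relation, and that $u\sim u'$ implies $(u,v)\sim(u',v)$ for every state $v$ of $\mathbf A\setminus\mathbf T$. If every set of $t+1$ variables has two distinct equivalent states, then the states of $\mathbf A$ form at most $(|\mathbf A|+1)^t$ classes.*

**Proof** Pick the lexicographically least state of each class. If there were more classes than claimed, these representatives would realize all patterns on some set $\mathbf T$ of $t+1$ variables. Take equivalent states $u<u'$ of $\mathbf T$ and a representative $(u',v)$. Then $(u,v)$ is equivalent to it and smaller, a contradiction. ■

**Proof of Theorem 13** The lower bound is immediate. For the upper bound, fix $\mathbf Q$ and $Z$, and let $u\sim u'$ mean $f_Z(u)=f_Z(u')$. By Proposition 5(2), Proposition 14 applies with $\mathbf A=\mathbf Q$. ■

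Every class of full-support distributions therefore falls into one of two cases.

- Its stars have size at most some constant $t$. Then all three costs are $O((n+1)^{t+2})$ for every query set.
- Its stars are unbounded. Then for every $m$, some member has a query set of only $m$ variables on which all three costs are at least $2^m-1$.

Moreover, the costs are quasi-polynomial in $n$ exactly when stars have polylogarithmic size.

**Example 2 (Ising models)** Let $p(x)\propto\exp\sum_{ij\in E}J_{ij}x_ix_j$, with couplings that are linearly independent over the rationals. The primes of $p|q$ live on the components of the graph left after deleting $\mathbf Q$. Each prime determines, and is determined by, the values of the neighbours of its component. So $\kappa=2^t$, where $t$ is the largest number of neighbours of a connected set of vertices. For a tree with at least three vertices, $t$ is the number of leaves. Small treewidth is thus far from sufficient.

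### 4.2 Independence and Exchangeability

Example 1 showed two reasons for small diversity. Either a short context splits the distribution, or different states have the same effect. We now prove that one of the two is always present.

**Definition 15 (Weak exchangeability)** A set of variables is *free* for $p$ if its states $u$ give pairwise distinct conditionals $p|u$. A distribution is *weakly $k$-exchangeable* if it has no free set of $k$ variables.

Subsets of free sets are free. An exchangeable distribution is weakly 2-exchangeable, since the states $01$ and $10$ give the same conditional.

**Theorem 16** *Let $p$ have full support, and let $\ell$ be an integer with $2^\ell\ge2n\kappa(p)$. There is a context $c$ with $|c|=O(\ell^6)$ such that every prime of $p|c$ either has at most $n/2$ variables or is weakly $O(\ell^7)$-exchangeable.*

To prove the theorem, set

$$r=2\ell,\qquad m=8\ell^2(r+1)^2,\qquad L=8\ell^2m .$$

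Call a context *short* if it assigns at most $L$ variables. If some short context leaves only primes with at most $n/2$ variables, we are done. So assume that every short context $c$ leaves a prime with more than $n/2$ variables. Call this prime the *giant* $\gamma(c)$, and let $\mathbf G(c)$ be its scope.

For short $c\subseteq c'$, the giant $\gamma(c')$ must arise from $\gamma(c)$, because all other primes are too small. Hence $\mathbf G(c')\subseteq\mathbf G(c)$, and $\gamma(c')$ is determined by $\gamma(c)$ and the new values.

Say that a short context $u$ *detaches* $Y$ if $Y\notin\mathrm{var}(u)\cup\mathbf G(u)$. Define

$$\mathbf D(c)=\{Y\in\mathbf G(c):\ \text{some }u\text{ with }|u|\le r\text{ and }\mathrm{var}(u)\subseteq\mathbf G(c)\text{ detaches }Y\}.$$

Here $u$ is applied to $p$ itself, not to $p|c$. Consequently $\mathbf D(c')\subseteq\mathbf D(c)$ for short $c\subseteq c'$. We first make $\mathbf D(c)$ empty, and then show that the remaining giant is weakly exchangeable.

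**Proposition 17** *If $|c|\le L-m$, then $c$ has an extension $c'$ by at most $m$ variables with $|\mathbf D(c')|\le(1-\frac1{8\ell})|\mathbf D(c)|$.*

**Proof** Let $N=|\mathbf D(c)|$. Suppose instead that

$$\text{every extension by at most }m\text{ variables removes fewer than }N/(8\ell)\text{ elements from }\mathbf D(c). \tag{3}$$

Then $N>m$, since otherwise we could assign all of $\mathbf D(c)$. We will find $\ell$ variables whose states give pairwise distinct giants.

*Spreading the detaching contexts.* Put $\delta=(r+1)/m$. We go through $\mathbf D(c)$ and select some of its elements. Each selected $Y$ receives a context $u_Y$ as in the definition of $\mathbf D(c)$, and we put $\mathbf B_Y=\mathrm{var}(u_Y)\cup\{Y\}$. A variable becomes *full* once it lies in at least $\delta N$ of the sets chosen so far. We select $Y$ whenever $\mathbf B_Y$ can be chosen to avoid all currently full variables.

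At most $(r+1)N/(\delta N)=m$ variables ever become full. Extend $c$ to $c'$ by assigning them arbitrarily. Each $Y\in\mathbf D(c')$ has a choice of $\mathbf B_Y$ that avoids all of them, so it was selected. By (3), at least $N/2$ elements were selected. Also, no variable lies in more than $\delta N+1\le2\delta N$ of the chosen sets.

*Sampling.* Draw $Y_1,\dots,Y_\ell$ independently and uniformly from the selected elements. Two given sets $\mathbf B_{Y_i}$ and $\mathbf B_{Y_j}$ meet with probability at most $4(r+1)\delta$. So some pair meets with probability at most $2\ell^2(r+1)\delta=1/4$.

Whenever the sets $\mathbf B_{Y_i}$ with $i\ne j$ are pairwise disjoint, define

$$c_j=c\cup\bigcup_{i\ne j}u_{Y_i}.$$

This context extends $c$ by at most $\ell r\le m$ variables and does not depend on $Y_j$. By (3), the probability that $c_j$ is defined and $Y_j\notin\mathbf D(c_j)$ is at most $1/(4\ell)$.

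By a union bound, there is an outcome in which all the sets $\mathbf B_{Y_i}$ are disjoint and $Y_j\in\mathbf G(c_j)$ for every $j$. For $i\ne j$ we have $Y_i\notin\mathbf G(c_j)$, because $c_j$ extends $u_{Y_i}$. No $Y_i$ is assigned by $c_j$.

*Counting giants.* Let $a$ and $a'$ be states of $\{Y_1,\dots,Y_\ell\}$ that differ at $Y_j$. The contexts $a\cup c_j$ and $a'\cup c_j$ are short, since $\ell(r+1)\le m$. So if $\gamma(a)=\gamma(a')$, then also $\gamma(a\cup c_j)=\gamma(a'\cup c_j)$.

But $\mathbf G(c_j)$ contains $Y_j$ and no other $Y_i$. This giant would therefore be a common prime of $\gamma(c_j)|(Y_j{=}0)$ and $\gamma(c_j)|(Y_j{=}1)$, contrary to Proposition 5(3). Hence the states of one set produce $2^\ell>n\kappa(p)$ distinct primes, which is impossible. ■

**Proof of Theorem 16** Start from the empty context and apply Proposition 17 a total of $8\ell^2$ times. Since $ne^{-\ell}<1$, we obtain a short context $c$ with $\mathbf D(c)=\emptyset$. Let $\mathbf W=\mathrm{var}(c)$.

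Suppose that $\mathbf T\subseteq\mathbf G(c)$ is free for $p$ and has $gr$ variables. Split it into groups $\mathbf T_1,\dots,\mathbf T_g$ of size $r$. We claim that a state $a=(a_1,\dots,a_g)$ of $\mathbf T$ can be recovered from

$$\big(f_W(a)\big)_{W\in\mathbf W}\qquad\text{and}\qquad\gamma(a_1),\dots,\gamma(a_g). \tag{4}$$

Let $f$ be a prime of $p|a_j$ other than the giant. Its variables are detached by $a_j$. As $\mathbf D(c)=\emptyset$, they lie outside $\mathbf G(c)$, and hence outside $\mathbf T$. So $f$ is also a prime of $p|a$. There are two cases.

- If the scope of $f$ meets $\mathbf W$, then $f$ is one of the primes $f_W(a)$.
- Otherwise $f$ is also a prime of $p|(a\cup c)$. Since $\mathbf T\subseteq\mathbf G(c)$, the primes of $p|(a\cup c)$ outside $\mathbf G(c)$ are those of $p|c$. So $f$ is a prime of $p|c$.

Thus, for every $Y\notin\mathbf T_j\cup\mathbf G(a_j)$, the prime $f_Y(a_j)$ is the $f_W(a)$ containing $Y$ if there is one, and is $f_Y(c)$ otherwise. So (4) determines $p|a_j$. Since $\mathbf T_j$ is free, it also determines $a_j$, which proves the claim.

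Counting the possible values of (4) gives

$$2^{2\ell g}\le\kappa(p)^L\,\big(n\kappa(p)\big)^g\le2^{\ell L+\ell g},$$

and so $g\le L$. Hence any $k=r(L+1)=O(\ell^7)$ variables of $\mathbf G(c)$ have two states with the same conditional under $p$. These states also have the same conditional under $\gamma(c)$. So $\gamma(c)$ is weakly $k$-exchangeable, and all other primes of $p|c$ have fewer than $n/2$ variables. ■

### 4.3 Structured Decomposability

Decision circuits may split their variables differently in different contexts, and this freedom can matter. Let two selector bits choose among three perfect matchings that partition the edges of a cubic expander. Given the selector, let the matched pairs be mutually independent and internally correlated. The decision circuit that reads the selector first is small. Yet every balanced cut is crossed by linearly many edges of one matching, so the probability table has exponential rank across it. No small structured decomposable circuit exists.

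Small diversity for *all* query sets rules this out.

**Theorem 18** *If $p$ has full support, then it has a deterministic PC that is structured decomposable for a linear vtree and has size $2^{O(\log^8(2n\kappa(p)))}$.*

Let $w_p(\mathbf A)$ be the number of distinct conditionals $p|a$ over the states $a$ of $\mathbf A$. Theorem 16 splits $p$ in one context only. The next proposition carries that split over to $p$ itself.

**Proposition 19** *If $\mathbf A$ is disjoint from $\mathrm{var}(c)$, then $w_p(\mathbf A)\le\kappa(p)^{|c|}\,w_{p|c}(\mathbf A)$.*

**Proof** There are at most $\kappa(p)^{|c|}$ possibilities for the primes of $p|a$ that meet $\mathrm{var}(c)$. The other primes are unchanged by conditioning on $c$. They are therefore the primes of $p|(a\cup c)$ on the variables not yet covered. ■

**Proof of Theorem 18** The *width* of an order is the maximum of $w_p$ over its prefixes. Fix $\ell=\lceil\log_2(2n\kappa(p))\rceil$, and let $L=O(\ell^6)$ and $k=O(\ell^7)$ be as above. These values remain valid for all conditionals of $p$ and their factors.

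Take $c$ from Theorem 16. List the primes of $p|c$ one after another, and put $\mathrm{var}(c)$ last. Order each prime with at most $n/2$ variables recursively. Order the larger prime, if there is one, arbitrarily. By Proposition 14, its width is at most $(n+1)^k\le2^{\ell k}$.

A prefix that avoids $\mathrm{var}(c)$ cuts at most one prime of $p|c$. By Proposition 19, its number of conditionals is at most $\kappa(p)^L$ times the width of that prime. Any longer prefix leaves at most $L$ variables, and so has at most $\kappa(p)^L$ conditionals.

The recursion has at most $\ell$ levels. The width is therefore at most $\kappa(p)^{L\ell}\,2^{\ell k}=2^{O(\ell^8)}$.

Finally, create one sum unit for each prefix and each of its distinct conditionals, and let it branch on the next variable. The resulting PC is deterministic. Each of its products splits a suffix of the order into its first variable and the rest. ■

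### 4.4 Exchangeability and Beyond

Niepert and Van den Broeck (2014) established exchangeability as a source of tractability alongside independence. Theorem 16 is a converse for the costs studied here, with a weaker notion of exchangeability. The use of least representatives in Proposition 14 is akin to order shattering (Anstee et al., 2002). Separating structured from unstructured circuits by a selector is a known device, used for instance by Zhao et al. (2026).

## 5. Tractable Computation from a Single Model

### 5.1 Changing the Query Set

Theorem 7 supplies a different circuit for each query set. These circuits need not be stored in advance.

**Proposition 20** *Suppose that the network polynomial of $p$ can be evaluated exactly at non-negative points. Given any order and $\eta>0$, a randomized algorithm builds the decision circuit with probability at least $1-\eta$. It uses $\mathrm{poly}(n,\kappa(p),\log(1/\eta))$ evaluations and arithmetic operations when it succeeds.*

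**Proof** Represent a prime by a context and a scope. To evaluate its network polynomial, use indicator evidence on the context and ones on the other variables outside the scope, and then normalize. Equality of two primes is thus a polynomial identity.

To factor a conditional, write its polynomial as $\sum_{a,b}\lambda_{Z,a}\lambda_{Y,b}A_{ab}$. Then $Y$ and $Z$ lie in different primes exactly when $A_{00}A_{11}=A_{01}A_{10}$ (Shpilka and Volkovich, 2010). This is again a polynomial identity.

Generate the units of Proposition 8 from the output downwards, merging equal primes. This requires $\mathrm{poly}(n,\kappa(p))$ tests of identities of degree at most $2n$. Each is decided by evaluation at random points (Schwartz, 1980). Allowing error $\eta/(2j^2)$ in the $j$-th test keeps the total error below $\eta$. ■

Any one PC for $p$ provides the required evaluations. Placing $\mathbf Q$ first then gives marginal MAP and marginal entropy for $\mathbf Q$, and three entropies give any mutual information.

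### 5.2 Kullback–Leibler Divergence

The divergence algorithm of Choi et al. (2020, Proposition 46) requires a vtree shared by both circuits. Small diversity removes this requirement.

**Proposition 21** *Let $p$ have full support and be given as in Proposition 20. Let $\mathcal C$ be any PC for a distribution $p'$ over the same variables. With probability at least $1-\eta$, the value $\mathbb E_{p'}[\log p]$ can be computed exactly in $\mathrm{poly}(|\mathcal C|,n,\kappa(p),\log(1/\eta))$ evaluations and real operations.*

**Proof** By the chain rule it suffices to compute $\mathbb E_{p'}[\log p(Z\mid\mathbf Q)]$ for $Z=X_i$ and $\mathbf Q=\{X_1,\dots,X_{i-1}\}$. Make all products of $\mathcal C$ binary.

Call two states of a scope $\mathbf S$ equivalent if their restrictions to $\mathbf S\cap\mathbf Q$ give the same prime $f_Z$, and they agree on $Z$ when $Z\in\mathbf S$. There are at most $2\kappa(p)$ classes. By two applications of Proposition 5(2), the class at a product unit is determined by the classes at its inputs. It can be found from representatives, using the tests above.

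One pass through $\mathcal C$ therefore computes the mass of every class at every unit. At the output, the class determines $p(Z\mid\mathbf Q)$. ■

If $p'$ also has polynomial diversity, its entropy is available from Propositions 8 and 20. Hence so is $\mathbb{KL}(p'\,\|\,p)$.

## 6. Conclusions

Over binary variables, the distributions with small marginal deterministic circuits for every query set are exactly those of polynomial conditional diversity. Allowing arbitrary exact real programs for marginal entropies under soft evidence does not enlarge this class. Its full-support members owe their tractability to independence and weak exchangeability.

Three questions remain open. Can the bound in Theorem 18 be made polynomial? Do the results of Section 4 hold without full support? Is there a comparable characterization for approximate inference?
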